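# A Direct Proof of the Tracking Bound for Drifting Affine Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation with a constant stepsize can follow a moving fixed point from noisy observations. For affine contractions and temporally correlated noise, Khodadadian (2026) bounds its cumulative mean-square error by splitting the error into two recursions and treating them with different techniques. We prove the same theorem, with the same assumptions and constants, from one expansion of the error and one application of Jensen's inequality. The proof needs no auxiliary lemmas and also bounds the error at each individual round. We then give a single short proof of the two Gaussian lower bounds that accompany the theorem. It covers a wider range of target variation and improves the constants $1/4096$ and $1/8192$ to $1/64$.

## 1 Introduction

Many learning algorithms solve a fixed-point equation that changes while they run. In policy evaluation, for example, the value function moves whenever the rewards or the dynamics do. An algorithm with a constant stepsize keeps up by forgetting its past at a geometric rate. Faster forgetting reduces its lag but leaves fewer observations over which to average the noise.

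The main theorem of Khodadadian (2026) quantifies this tradeoff for affine contractions with correlated noise. Its proof, the simplest one we know of, runs two analyses side by side. A noiseless recursion is bounded by applying Young's inequality with a tuned parameter at every step, summing, and solving for the cumulative error. A second recursion, driven by the noise alone, is expanded in products of the update matrices.

We show that the first analysis can be dropped. The expansion needed for the noise already bounds the bias by a *weighted average* of the initial error and the rescaled target increments. Since the weights sum to exactly one, the square can be moved inside the average without any extra constant. Summing over time then gives the theorem.

**Our contributions.**

1. **A direct proof of the tracking bound.** We prove the main theorem at full strength without auxiliary recursions, a tuned inequality, or preliminary lemmas (Theorem 3 and Appendix A).

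2. **One proof of both lower bounds.** The longest proofs in Khodadadian (2026) show that the tuned bound is optimal, first for independent and then for correlated Gaussian noise. We treat both cases at once, using low-frequency sine waves with random signs (Theorem 4 and Appendix B).

Section 2 credits the ideas we use, and Section 3 fixes the model. Section 4 states the results and Section 5 compares the arguments. The proofs are in the appendix.

## 2 Related work

**Tracking by contractions.** Hadiji, Sachs, and Guzmán (2026, Theorem 2.1) prove the noiseless bound by the one-step argument described above. Khodadadian (2026, Theorem 3) combines that argument with a variance estimate to obtain the theorem studied here. Cutler, Drusvyatskiy, and Harchaoui (2023) bound the error at each round, up to absolute constants, for strongly convex objectives with conditionally unbiased gradients.

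**Expansions of linear recursions.** Writing the tracking error in terms of matrix products is standard in adaptive filtering (Guo and Ljung, 1995; Moulines, Priouret, and Roueff, 2005). Belitser and Serra (2013, equations (12) and (14)) use such an expansion, along with the fact that the forgetting weights sum to one. Khodadadian (2026, Lemma 12) applies a weighted Cauchy–Schwarz inequality to the target increments alone. That lemma serves a two-timescale extension in which the three error terms are bounded separately, at the cost of a factor three. Our Jensen step is the same inequality with the initial error included in the average.

**Minimax lower bounds.** Inscribing a cube in an ellipsoid is a classical route to lower bounds (Donoho, Liu, and MacGibbon, 1990). Sadhanala, Wang, and Tibshirani (2016, Theorem 5) apply this theory to discrete Sobolev balls under independent noise. We use Assouad's (1983) averaging over signs, Le Cam's (1973) two-point comparison, and the whitening transformation of Prais and Winsten (1954). The removal of the query locations and the use of autoregressive innovations follow Khodadadian (2026), whose hard instances are signed triangular bumps.

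## 3 Problem formulation

We use the model of Khodadadian (2026). Let $T\ge2$, let $\|\cdot\|$ be an inner-product norm on $\mathbb R^d$, and let $\|\cdot\|_{\rm op}$ be its operator norm. We are given deterministic maps
$$F_t(x)=M_tx+b_t,\qquad t=1,\dots,T.$$

**Assumption 1 (Uniform contraction).** *For some $\kappa\in(0,1]$, all the matrices satisfy $\|M_t\|_{\rm op}\le1-\kappa$.*

The target at round $t$ is the unique fixed point $x_t^*$ of $F_t$.

**Observations and updates.** Given a deterministic $x_1$ and a stepsize $\eta\in(0,1]$, the iterates are
$$x_{t+1}=(1-\eta)x_t+\eta\bigl(F_t(x_t)+\xi_{t+1}\bigr),\qquad t=1,\dots,T-1,\tag{1}$$
where $\xi_{t+1}$ is the error made in evaluating $F_t$.

**Assumption 2 (Noise and temporal correlation).** *For some $\sigma^2\ge0$ and $\tau\ge1$, the errors satisfy $\mathbb E\xi_s=0$, $\mathbb E\|\xi_s\|^2\le\sigma^2$, and*
$$\mathbb E\Bigl\|\sum_{s=2}^tC_s\xi_s\Bigr\|^2\le\tau\sigma^2\sum_{s=2}^t\|C_s\|_{\rm op}^2\tag{2}$$
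*for all $2\le t\le T$ and all deterministic $d\times d$ matrices $C_2,\dots,C_t$.*

Neither independence nor a martingale property is assumed.

**Tracking objective.** The cumulative error and the squared variation of the target are
$$\mathcal E_T=\sum_{t=1}^T\mathbb E\|x_t-x_t^*\|^2,\qquad W_T=\sum_{t=2}^{T}\|x_t^*-x_{t-1}^*\|^2 .$$

## 4 Main results

### 4.1 Finite-time tracking bound

We begin with the main theorem of Khodadadian (2026), stated without change in its hypotheses or constants.

**Theorem 3 (Cumulative tracking error).** *Under Assumptions 1 and 2, every $\eta\in(0,1]$ gives*
$$\boxed{\;\mathcal E_T\le\frac{\|x_1-x_1^*\|^2}{\eta\kappa}+\frac{\eta\tau\sigma^2T}{\kappa(2-\eta\kappa)}+\frac{W_T}{\eta^2\kappa^2}.\;}\tag{3}$$

The proof in Appendix A accounts for each coefficient. The iteration remembers about $1/(\eta\kappa)$ rounds. At each round, the bias is at most an average of the initial error and of the target increments multiplied by $1/(\eta\kappa)$. Over the whole horizon, each entry of this average receives total weight at most $1/(\eta\kappa)$. The increments enter with an additional weight factor $\eta\kappa$. This produces the first and last terms, and the middle term is $T$ times a uniform bound on the variance.

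### 4.2 A Gaussian benchmark with temporal correlation

To see whether (3) can be improved, consider the scalar maps $F_t^\theta(x)=(1-\kappa)x+\kappa\theta_t$. Write $(D\theta)_t=\theta_{t+1}-\theta_t$ for $t<T$, and let the unknown targets belong to
$$\Theta_T(W)=\{\theta\in\mathbb R^T:\ \theta_1=0,\ \|D\theta\|_2^2\le W\}.$$

The learner makes up to $q$ adaptive queries per round. Its $i$th query $x$ at round $t$ returns $F_t^\theta(x)+\varepsilon_{t,i}$. The $q$ sequences $(\varepsilon_{t,i})_{t\le T}$ are independent centered Gaussian vectors with
$$\mathbb E[\varepsilon_{s,i}\varepsilon_{t,i}]=\sigma^2\chi^{|s-t|},\qquad\chi=\frac{\tau-1}{\tau+1},\qquad\sigma>0 .$$
Independent noise is the case $\tau=1$. Set $\nu=\sigma/(\kappa\sqrt q)$.

**Theorem 4 (Gaussian lower bound).** *Let $T\ge2$ and $\tau\ge1$, and suppose that $\tau\nu^2/T^2\le W\le\nu^2T/\tau^2$. Then*
$$\inf_{\widehat\theta}\sup_{\theta\in\Theta_T(W)}\mathbb E_\theta\|\widehat\theta-\theta\|_2^2\ \ge\ \frac1{64}(\tau\nu^2T)^{2/3}W^{1/3}.$$
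*The estimator may be randomized, may know every parameter except $\theta$, and may use the responses from all $T$ rounds.*

This contains both lower bounds of Khodadadian (2026). Theorem 5 there treats $\tau=1$ and $16\nu^2/T^2\le W\le\nu^2T/32$, with constant $1/4096$. Theorem 7 there treats $4\tau\nu^2/T^2\le W\le\nu^2T/(128\tau^2)$, with constant $1/8192$. The stepsize chosen in that paper is therefore optimal, up to a constant, over a wider range.

**Corollary 5 (Matching tracking guarantee).** *In the setting of Theorem 4, suppose also that $W\le\kappa^3\tau\nu^2T/2$. Run (1) from $x_1=0$, averaging $q$ responses per round, with $\eta\kappa=(2W/(\tau\nu^2T))^{1/3}$. Then every $\theta\in\Theta_T(W)$ satisfies*
$$\mathcal E_T<2(\tau\nu^2T)^{2/3}W^{1/3}.$$
*The worst-case error of this tracker is thus within a factor $128$ of the minimax error.*

## 5 Discussion and comparison with prior work

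The original proof of Theorem 3 is already elementary, and ours shares its error recursion and its variance estimate. The simplification is that the separate deterministic tracking argument is no longer needed.

This also yields two extensions. First, inequality (6) below controls the error at every round. Second, contraction enters only through the bound $(1-\eta\kappa)^k$ on a product of $k$ consecutive update matrices. Suppose the fixed points exist and these products merely have norm at most $c(1-\eta\kappa)^k$. The same proof then gives (3) with its right side multiplied by $c^2$, even if individual updates expand distances.

The saving in length is larger for the lower bounds. Sine waves need no partition of the horizon into blocks. Comparing squared losses directly removes the passage through sign tests, Kullback–Leibler divergence, and Pinsker's inequality. Table 1 in Appendix C lists the differences.

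The adaptive and temporal-difference results of Khodadadian (2026) use Theorem 3 only through its statement, so our proof can be substituted there. We do not revisit their other steps. As in that paper, optimality is claimed only for the scalar Gaussian model and the stated range of $W$.

### AI use statement

This note was written by an AI model. Its proofs have not been checked by a proof assistant.

### Reproducibility statement

Every numbered result is proved in the appendix, and none of the proofs relies on a cited result. There are no experiments.

## Appendix roadmap

Appendix A is the entire proof of the main theorem. Appendix B proves the lower bound, independently of Appendix A, and then combines the two. Appendix C sets the old and new arguments side by side.

## A Proof of the affine tracking upper bound

*Proof of Theorem 3.* Put $a=\eta\kappa$, $\rho=1-a$, and $e_t=x_t-x_t^*$, with the convention $0^0=1$. Let $u_1=e_1$ and $u_s=x_{s-1}^*-x_s^*$ for $s\ge2$. Since $F_t(x_t)-x_t^*=M_te_t$, the update (1) reads
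$$e_{t+1}=K_te_t+u_{t+1}+\eta\xi_{t+1},\qquad K_t=(1-\eta)I+\eta M_t,$$
and $\|K_t\|_{\rm op}\le\rho$ by Assumption 1. Hence
$$e_t=\sum_{s=1}^t\Phi_{t,s}u_s+\eta\sum_{s=2}^t\Phi_{t,s}\xi_s,\tag{4}$$
where $\Phi_{t,s}=K_{t-1}\cdots K_s$ (the identity if $s=t$) is deterministic and has norm at most $\rho^{t-s}$.

The first sum in (4) is deterministic and the second is centered, so their inner product has mean zero. Apply the triangle inequality to the first and (2) to the second:
$$\mathbb E\|e_t\|^2\le\Bigl(\rho^{t-1}\|e_1\|+\sum_{s=2}^ta\rho^{t-s}\,\frac{\|u_s\|}{a}\Bigr)^2+\frac{\eta^2\tau\sigma^2}{1-\rho^2}.\tag{5}$$

The expression in parentheses is an average, because $\rho^{t-1}+\sum_{s=2}^ta\rho^{t-s}=1$. By Jensen's inequality,
$$\mathbb E\|e_t\|^2\le\rho^{t-1}\|e_1\|^2+\frac1a\sum_{s=2}^t\rho^{t-s}\|u_s\|^2+\frac{\eta^2\tau\sigma^2}{1-\rho^2}.\tag{6}$$

Sum over $t=1,\dots,T$. Since $\sum_{t\ge s}\rho^{t-s}=1/a$ and $1-\rho^2=a(2-a)$, we get
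$$\mathcal E_T\le\frac{\|e_1\|^2}{a}+\frac{W_T}{a^2}+\frac{\eta^2\tau\sigma^2T}{a(2-a)},$$
which is (3). $\square$

## B Proof of the Gaussian lower bound

**Proof of Theorem 4.** We whiten the observations, place a cube of slowly varying targets inside $\Theta_T(W)$, and bound the error in each coordinate of the cube.

### B.1 Reduction to white noise

Give the learner all the variables $Z_{t,i}=\theta_t+\varepsilon_{t,i}/\kappa$. This can only help, since the response to any query $x$ is $(1-\kappa)x+\kappa Z_{t,i}$. Define an invertible linear map $A$ on $\mathbb R^T$ by $(Av)_1=v_1$ and, for $t\ge2$,
$$(Av)_t=\frac{v_t-\chi v_{t-1}}{\sqrt{1-\chi^2}}=\frac1{\sqrt\tau}\Bigl(v_t+\frac{\tau-1}2(v_t-v_{t-1})\Bigr).\tag{7}$$

The variable $\varepsilon_{t,i}-\chi\varepsilon_{t-1,i}$ has variance $\sigma^2(1-\chi^2)$ and is uncorrelated with $\varepsilon_{s,i}$ for all $s<t$. Thus $A\varepsilon_{\cdot,i}\sim\mathcal N(0,\sigma^2I_T)$. Stacking the $q$ vectors $(\kappa/\sigma)AZ_{\cdot,i}$ gives an equivalent observation
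$$Y\sim\mathcal N\bigl(m(\theta),I_{qT}\bigr),\qquad\|m(\theta)-m(\theta')\|_2=\frac{\|A(\theta-\theta')\|_2}{\nu}.\tag{8}$$

### B.2 A cube of sine waves

For $1\le k\le T-1$, let $\varphi_k\in\mathbb R^T$ be the unit vector proportional to $\bigl(\sin(\pi k(t-1)/T)\bigr)_{t=1}^T$. Its first coordinate is zero.

**Lemma 6 (Low frequencies vary slowly).** *The vectors $\varphi_k$ are orthonormal, and $\|Dv\|_2\le(\pi n/T)\|v\|_2$ for every $v$ in the span of $\varphi_1,\dots,\varphi_n$.*

*Proof.* Identify a vector having $v_1=0$ with its coordinates $2,\dots,T$. Then $\|Dv\|_2^2+v_T^2=v^\top Lv$, where $L$ is the symmetric tridiagonal matrix with $2$ on the diagonal and $-1$ next to it. The sine defining $\varphi_k$ vanishes at $t=1$ and $t=T+1$, so the addition formula gives
$$L\varphi_k=4\sin^2\Bigl(\frac{\pi k}{2T}\Bigr)\varphi_k .$$
These eigenvalues are distinct, which gives orthogonality. The first $n$ are at most $(\pi n/T)^2$, which gives the inequality. $\square$

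Set
$$r=\Bigl(\frac{WT^2}{\tau\nu^2}\Bigr)^{1/3},\qquad n=\lceil r/2\rceil,\qquad h=\frac{\nu\sqrt\tau}{\pi}.$$
The hypothesis on $W$ says that $1\le r\le T/\tau$. Hence $r/2\le n\le r$ and $n\le T-1$. For $\omega\in\{-1,1\}^n$, let
$$\theta^\omega=h\sum_{k=1}^n\omega_k\varphi_k .$$
These targets lie in $\Theta_T(W)$, since $\theta_1^\omega=0$ and Lemma 6 gives
$$\|D\theta^\omega\|_2^2\le\Bigl(\frac{\pi n}T\Bigr)^2nh^2=\frac{\tau\nu^2n^3}{T^2}\le W .$$

For $k\le n$, the lemma also gives $\|D\varphi_k\|_2\le\pi/\tau$. By (7) and the triangle inequality, $\|A\varphi_k\|_2\le(1+\pi/2)/\sqrt\tau$. According to (8), flipping $\omega_k$ therefore moves the mean of $Y$ by a distance $2\delta_k$, where
$$\delta_k=\frac{h\|A\varphi_k\|_2}{\nu}\le\frac{1+\pi/2}{\pi}<1 .$$

### B.3 Two-point comparison and completion

Draw $\omega$ uniformly at random. It suffices to bound the average risk from below. By conditioning on any internal randomness, we may take $\widehat\theta$ to be a function of $Y$. With $g_k=\varphi_k^\top\widehat\theta$, Bessel's inequality gives
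$$\|\widehat\theta-\theta^\omega\|_2^2\ge\sum_{k=1}^n(g_k-h\omega_k)^2 .$$

Fix $k$ and all the signs other than $\omega_k$, and let $p_\pm$ be the densities of $Y$ when $\omega_k=\pm1$. Since $(g_k-h)^2+(g_k+h)^2\ge2h^2$,
$$\frac12\int\bigl[(g_k-h)^2p_++(g_k+h)^2p_-\bigr]\ge h^2\int\min(p_+,p_-).$$
The two Gaussian densities cross on the hyperplane that bisects their means, at distance $\delta_k$ from each. So, for a standard normal $N$,
$$\int\min(p_+,p_-)=2\,\mathbb P(N\ge\delta_k)\ge2\,\mathbb P(N\ge1)>0.317 .$$

Averaging over the other signs and summing over $k$ yields
$$\sup_{\theta\in\Theta_T(W)}\mathbb E_\theta\|\widehat\theta-\theta\|_2^2\ge0.317\,nh^2\ge\frac{0.317}{2\pi^2}\,\tau\nu^2r\ge\frac1{64}(\tau\nu^2T)^{2/3}W^{1/3}.$$
This proves Theorem 4. $\square$

*Proof of Corollary 5.* The averaged noise is centered and has covariance $(\sigma^2/q)\chi^{|s-t|}$. For real numbers $c_s$, the inequality $2c_sc_t\le c_s^2+c_t^2$ gives
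$$\sum_{s,t}c_sc_t\chi^{|s-t|}\le\frac{1+\chi}{1-\chi}\sum_sc_s^2=\tau\sum_sc_s^2 .$$
Thus Assumption 2 holds with parameters $\sigma^2/q$ and $\tau$. The additional condition on $W$ is equivalent to $\eta\le1$. With $a=\eta\kappa$, Theorem 3 gives
$$\mathcal E_T\le a\tau\nu^2T+\frac W{a^2}=\bigl(2^{1/3}+2^{-2/3}\bigr)(\tau\nu^2T)^{2/3}W^{1/3},$$
and the constant is less than $2$. Comparing with Theorem 4 gives the factor $128$. $\square$

## C Comparison with prior work

Table 1 records what each argument uses. Its first four rows concern the main theorem, and its last four concern the lower bounds.

**Table 1.** Ingredients of the proofs.

| | Khodadadian (2026) | This note |
|---|---|---|
| Sequences analyzed | Two auxiliary recursions | The error itself |
| Initial error and drift | Tuned Young inequality at each step, then an inequality solved for the cumulative error | Jensen's inequality applied to the expansion |
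| Noise | A separate expansion | The same expansion |
| Supporting lemmas | Three (Lemmas 10, 11, and 13) | None |
| Independent and correlated noise | Two proofs | One proof |
| Hard targets | Triangular bumps on blocks of odd length | The first $n$ sine waves |
| Statistical steps | Sufficiency, sign tests, divergence bounds, Pinsker's inequality | Whitening and the overlap of two Gaussians |
| Lower-bound constant | $1/4096$ and $1/8192$ | $1/64$ |
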